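\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cI}{\oint_{\cal C}\frac{d\zeta}{2\pi i}}

\title{\bf An elementary proof of universality for the loop equation
of multi-arc complex matrix models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Akemann's universality theorem for the complex
matrix model with any finite number of arcs. As in the original work, the
theorem concerns the formal genus expansion defined by the loop equation,
with equal chemical potentials on the arcs and with Akemann's prescription
for the zero modes. The potential is analytic and the endpoints are
non-critical. The planar two-loop correlator depends on the support alone
and agrees with that of the hermitian model. Every higher correlator depends
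in addition on an explicitly bounded number of moments. The proof expands a
single identity around the endpoints, after which each genus is obtained by
dividing power series. Only Liouville's theorem, a count of sign changes,
the implicit function theorem and partial fractions are needed.
\end{abstract}

\section{Introduction}

A matrix potential contains infinitely many coupling constants, but the
smoothed connected correlators at large $N$ see only a few combinations of
them. For the planar two-loop correlator these are the endpoints of the
support of the eigenvalue density \cite{AJM,BZ,Bee}. At higher orders
finitely many moments have to be added, which describe the density near the
endpoints. This macroscopic universality was established to all genera for
one arc in \cite{AKM,ACKM}, and for the hermitian model with several arcs in
\cite{A96,AA}.

The complex model with several arcs was treated by Akemann \cite{A97}. He
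found that the planar two-loop correlator depends on the endpoints only. The
one-loop correlator of genus $g$ involves at most $3g-1$ moments at each
moving endpoint and $g$ moments at the origin, and all multi-loop correlators
follow from it. He conjectured that the universality classes are those of the
hermitian model, and verified this for two arcs. Most of the labor goes into
the zero modes of the loop equation, which are tracked through a linear
system for the derivatives of the endpoints and then subtracted from each
basis function.

The simplest route known to me in the later literature is geometric. Eynard
\cite{E04} solved the hierarchy of multi-loop equations by residues on a
hyperelliptic surface, see also \cite{CMMV,EO}. Chekhov \cite{C06} included
hard walls, such as the origin in the complex model. One constructs the
normalized differentials of the first, second and third kind and inverts the
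loop operator by an integral kernel made from the last of these. At a hard
wall the zero modes of this kernel need a separate discussion \cite{C06}. The
orders of the poles are then extracted from the residue formula, see
\cite{DN}. These works fix the filling fractions, and the setting of
\cite{A97} is reached by exchanging $A$- and $B$-cycles.

The purpose of this paper is to show that no such inverse has to be
constructed. One identity, eq.~(\ref{key}) below, gives the planar two-loop
correlator. Its Taylor coefficients at the endpoints span exactly the
functions that Akemann's prescription allows, and there is one of them for
each order of pole at each endpoint. The loop equation prescribes the poles
and nothing else. Existence, uniqueness and universality of the solution
therefore follow together, for hard and soft endpoints alike. The Riemann
surface, the integral kernel, the multi-loop hierarchy and the subtraction of
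zero modes all drop out.

The ingredients have a history, and only their arrangement into this proof is
claimed as new. The moments and the counting of weights come from
\cite{AKM,ACKM}. The two-loop correlator was obtained as a linear response in
\cite{Bee}. In geometric language eq.~(\ref{key}) is the known relation
between loop insertion and the Bergman kernel \cite{E04,C06}, so that
Akemann's conjecture is implicitly settled in \cite{C06}. The algebraic form
of the kernel goes back to Weierstrass, and the sign argument that normalizes
it is classical. Dividing the loop equation by the planar solution and
keeping the poles at the endpoints is a step in \cite{E04}. The Taylor
coefficients of the kernel appear as a basis in \cite{E11}, where this is
deduced from the residue formula. Related local modes are used in \cite{Kos}.

Three remarks fix the scope. First, for several arcs the convergent matrix
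integral has in general oscillating terms and no expansion in $1/N^2$
\cite{BDE,BG}. The subject here is the formal expansion computed in
\cite{A97}. Second, the existence of free energies $F_g$ is assumed in
\cite{A97}, and is neither used nor proved below. Third, a remark in section 4
of \cite{A97} says that all higher planar correlators depend on the endpoints
only. Taken literally this fails from three loops on, as an example in
section \ref{iter} shows. The correct statement includes moments, as in
\cite{AA}.

Section \ref{defs} sets up the notation. Section \ref{loopE} contains the loop
equation and the precise statement, and section \ref{iter} contains the proof
and the explicit result for genus one. The elliptic formula for two arcs is
recovered in section \ref{two}. The smooth dependence of the endpoints on the
potential is checked in the appendix.

\section{Basic Definitions}\label{defs}

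Averages in the complex matrix model are taken over complex $N\times N$
matrices $\phi$ with the weight $\exp(-N\,{\rm Tr}\,V(\phi^\dagger\phi))$,
where $V(z)=\sum_{j\ge1}g_jz^j/j$. The one-loop correlator and the loop
insertion operator are
\begin{equation}
W(z)=\frac1N\Big\langle{\rm Tr}\,\frac1{z-\phi^\dagger\phi}\Big\rangle
=\sum_{g\ge0}\frac{W_g(z)}{N^{2g}}\ ,\qquad
D_w=-\sum_{j\ge1}\frac{j}{w^{j+1}}\frac{d}{dg_j}\ ,
\end{equation}
where the expansion is formal. The multi-loop correlators are
\begin{equation}
W_g(z_1,\ldots,z_n)=D_{z_n}\cdots D_{z_2}W_g(z_1)\ .
\end{equation}
In \cite{A97} the variable is $p$ with $z=p^2$, and the correlators there are
$p_1\cdots p_nW_g(p_1^2,\ldots,p_n^2)$. The hermitian model is obtained by
putting a hermitian matrix in the place of $\phi^\dagger\phi$.

The support consists of $r\ge1$ disjoint arcs, separated by $r-1$ gaps,
\begin{equation}
\sigma=\bigcup_{j=1}^r\,[a_{2j},a_{2j-1}]\ ,\qquad a_1>\ldots>a_{2r}\ .
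\end{equation}
If $\sigma$ contains the origin in the complex model, then $a_{2r}=0$ is a
fixed, or \emph{hard}, endpoint, and one puts $s=2r-1$ and $h(z)=z$. Otherwise,
and always in the hermitian model, $s=2r$ and $h(z)=1$. The endpoints
$a_1,\ldots,a_s$ move with the potential and are called \emph{soft}. They are
the $x_i^2$ of \cite{A97}. The index $i$ runs from $1$ to $s$, and the letter
$e$ runs over all $2r$ endpoints. Let
\begin{equation}
\Pi(z)=\prod_i(z-a_i)\ ,\qquad Q(z)=h(z)\Pi(z)=\prod_e(z-e)\ ,\qquad
R(z)=\sqrt{Q(z)}\ ,
\end{equation}
where $R$ is holomorphic off $\sigma$ and $R\sim z^r$ at infinity. Inside each
gap $R$ is real and of one sign.

The operator $D_w$ is given a precise meaning as follows. Fix a bounded convex
open set $U\supset\sigma$, symmetric about the real axis. Potentials are taken
in the Banach space of bounded holomorphic functions on $U$ that are real on
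the real axis. For large real $w$, $D_w$ is the derivative in the direction
\begin{equation}
D_wV(z)=\frac1w-\frac1{w-z}\ ,\qquad\mbox{so that}\qquad
D_wV'(z)=-\frac1{(z-w)^2}\ . \label{DV}
\end{equation}
The results are continued analytically in $w$. Since $D_wV=O(w^{-2})$
uniformly on $U$, every differentiable function $X$ of the potential satisfies
\begin{equation}
D_wX=O(w^{-2})\ . \label{decay}
\end{equation}

\section{The Loop Equation}\label{loopE}

In the variable $z$ the loop equation of the complex model reads
\begin{equation}
\cI\,\frac{\zeta V'(\zeta)}{z-\zeta}\,W(\zeta)
=z\Big(W(z)^2+\frac1{N^2}W(z,z)\Big)\ , \label{loop}
\end{equation}
where ${\cal C}$ encloses $\sigma$ but not $z$. For the hermitian model the
factors $\zeta$ and $z$ are absent. The correlators are required to be
holomorphic off $\sigma$, with
\begin{equation}
W_g(z)=\delta_{g,0}/z+O(z^{-2})\ ,\qquad W_g(z,w)=O(z^{-2}w^{-2})\ .
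\label{asym}
\end{equation}
The left side of eq.~(\ref{loop}) is holomorphic off $\sigma$, vanishes at
infinity, and differs from $zV'W$ by a function holomorphic across $\sigma$.
By Liouville's theorem these properties characterize it. A factor $z$ does not
affect holomorphy across $\sigma$ if $0\notin\sigma$. In all cases the loop
equation is therefore equivalent to the condition
\begin{equation}
h(z)\Big(V'(z)W(z)-W(z)^2-\frac1{N^2}W(z,z)\Big)
\quad\mbox{is holomorphic across }\sigma\ . \label{hol}
\end{equation}

The planar solution with support $\sigma$ is
\begin{equation}
W_0=\frac12\,(V'-y)\ ,\qquad y=\frac{MR}{h}\ ,\qquad
M(z)=\oint\frac{d\zeta}{2\pi i}\,
\frac{h(\zeta)V'(\zeta)}{(\zeta-z)R(\zeta)}\ , \label{W0}
\end{equation}
where the contour lies in $U$ and encloses both $\sigma$ and $z$. The function
$M$ is holomorphic in $U$. Hence so is
$4h(V'W_0-W_0^2)=hV'^2-M^2\Pi$, as required by (\ref{hol}). The soft endpoints
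obey the boundary conditions
\begin{equation}
W_0(z)=\frac1z+O(z^{-2})\ ,\qquad
\int_{\rm gap}y(z)\,dz=0\quad\mbox{for every gap}\ . \label{bc}
\end{equation}
The second set expresses the equality of the chemical potentials
\cite{Jur,Dav}. The \emph{moments} are the Taylor coefficients in
\begin{equation}
M(z)=\sum_{k\ge0}M_{e,k}\,(z-e)^k\ .
\end{equation}
For odd $s$, $M_{a_i,k}$ and $M_{0,k}$ are the $I_i^{(k+1)}$ and $M^{(k)}$ of
\cite{A97}. The solution is assumed to be \emph{non-critical}, meaning that
$M_{e,0}\ne0$ for all $e$. This is also needed in \cite{A97}, where one divides
by these numbers. Endpoints and moments are then smooth functions of the
potential near $V$, as shown in the appendix.

To write the higher orders, put
$G_g(z_1,\ldots,z_n)=R(z_1)\cdots R(z_n)W_g(z_1,\ldots,z_n)$. For $g\ge1$ the
coefficient of $N^{-2g}$ in (\ref{hol}) says that
\begin{equation}
MG_g-T_g\quad\mbox{is holomorphic across }\sigma\ , \label{loopg}
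\end{equation}
where
\begin{equation}
T_g(z)=\frac1{\Pi(z)}\Big(\sum_{g'=1}^{g-1}G_{g'}(z)G_{g-g'}(z)
+G_{g-1}(z,z)\Big)\ . \label{Tg}
\end{equation}
This leaves the freedom to add to $W_g$ the zero modes $z^l/R(z)$ with
$0\le l\le r-2$. The prescription of \cite{A97} is that the dependence on $z$
be carried entirely by loop insertions of endpoints and moments:
\begin{equation}
W_g(z)\in\cL\equiv{\rm Span}\{D_za_i\,,\ D_zM_{e,k}\}\ ,\qquad g\ge1\ .
\label{norm}
\end{equation}
The span consists of finite linear combinations, with coefficients that may
depend on $V$. By the chain rule, (\ref{norm}) holds whenever $W_g=D_zF_g$ with
$F_g$ a smooth function of the endpoints and of finitely many moments.

A \emph{universal expression} will mean a polynomial in the quantities $z_j$,
$1/(z_j-e)$, $M_{e,k}$ and $1/M_{e,0}$, whose coefficients are smooth functions
of the endpoints that do not otherwise depend on the potential.

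\medskip\noindent
{\bf Theorem.} {\it Consider a non-critical planar solution (\ref{W0}),
(\ref{bc}) of the complex or the hermitian model, with any number of arcs.
\begin{itemize}
\item[i)] The correlator $W_0(z,w)$ is given by eq.~(\ref{W0zw}). It depends on
the support alone, it is the same function in both models, and it determines
the support.
\item[ii)] For potentials near $V$ the loop equation has exactly one solution
$W_1,W_2,\ldots$ obeying (\ref{norm}). It is given by eq.~(\ref{sol}).
\item[iii)] For $n\ge1$ and $2g-2+n>0$ the function $G_g(z_1,\ldots,z_n)$ is a
universal expression. It contains at most the first $3g-2+n$ moments at each
soft endpoint and the first $g$ moments at the hard endpoint. For $n=1$ the
same numbers bound the orders of its poles.
\end{itemize}}

\section{The iterative solution}\label{iter}

\subsection{The planar two-loop correlator}\label{twoloop}

The proof starts from a vanishing statement.

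\medskip\noindent
{\bf Lemma.} {\it Let $u$ be holomorphic off $\sigma$ and $O(z^{-2})$ at
infinity. If $Ru$ is holomorphic across $\sigma$ and the integral of $u$ over
every gap vanishes, then $u=0$.}

\medskip\noindent
Indeed, by Liouville's theorem $Ru$ is a polynomial of degree at most $r-2$.
As $R$ has one sign in each gap, the real and the imaginary part of this
polynomial each have a zero inside each of the $r-1$ gaps. Hence both vanish
identically. \hfill$\Box$

\medskip
In particular, for polynomials $q$ of degree at most $r-2$ the $r-1$ gap
integrals of $q/R$ determine $q$. By counting dimensions they can be prescribed
freely. A gap integral is half the integral over a fixed loop around the gap,
with the cut of the square root moved into the gap. It is thus smooth in the
endpoints and may be differentiated under the integral sign.

Now define a rational function $B$ by
\begin{equation}
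B(z,w)=\frac{Q(z)}{(w-z)^2}+\frac{Q'(z)}{2(w-z)}+P(z,w)
=R(z)\,\partial_z\frac{R(z)}{w-z}+P(z,w)\ , \label{B}
\end{equation}
where the polynomial $P$ is fixed by
\begin{equation}
B(z,w)=O(z^{r-2})\quad(z\to\infty)\ ,\qquad
\int_{\rm gap}\frac{P(z,w)}{R(z)}\,dz=0\quad\mbox{for every gap}\ .
\label{P}
\end{equation}
The first condition gives the coefficients of $z^j$ in $P$ for $j\ge r-1$ as
polynomials in $w$. By the preceding remark the second gives the remaining
$r-1$ coefficients as linear combinations of these. Only $Q$ enters this
construction, and the coefficients of $P$ are smooth in the endpoints.

Under any variation $\delta$ of the potential and of the soft endpoints,
$y=MR/h$ changes according to
\begin{equation}
R(z)\,\delta y(z)=\Pi(z)\Big(\delta M(z)-\frac{M(z)}2
\sum_i\frac{\delta a_i}{z-a_i}\Big)\ , \label{var}
\end{equation}
and the right side is holomorphic in $U$. The central identity is
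\begin{equation}
D_w\,y(z)=-\frac{B(z,w)}{R(z)R(w)}\ . \label{key}
\end{equation}
To prove it, fix a large real $w$ and let $u(z)$ be the left side minus the
right side. By eq.~(\ref{var}), $Ru$ is holomorphic in $U$. The gap integrals
of $D_wy$ vanish by eq.~(\ref{bc}). Those of $B/R$ vanish by eqs.~(\ref{B}) and
(\ref{P}), because $R$ is zero at both ends of a gap. Finally,
eqs.~(\ref{DV}) and (\ref{W0}) give $D_wy(z)=-(z-w)^{-2}-2D_wW_0(z)$. This
continues $u$ to the complement of $\sigma$ and shows that $u=O(z^{-2})$. There
is no pole at $z=w$, since
\begin{equation}
\frac{B(z,w)}{R(z)}-\frac{R(w)}{(z-w)^2}
=\partial_z\,\frac{R(z)-R(w)}{w-z}+\frac{P(z,w)}{R(z)}\ . \label{reg}
\end{equation}
The lemma gives $u=0$, which proves eq.~(\ref{key}). Equivalently,
\begin{equation}
W_0(z,w)=\frac{B(z,w)}{2R(z)R(w)}-\frac1{2(z-w)^2}\ . \label{W0zw}
\end{equation}
At $w=z$ the first term on the right of eq.~(\ref{reg}) equals $-R''/2$, so
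that
\begin{equation}
W_0(z,z)=\frac{Q'(z)^2}{16\,Q(z)^2}-\frac{Q''(z)}{8\,Q(z)}
+\frac{P(z,z)}{2\,Q(z)}\ . \label{W0zz}
\end{equation}
Both formulas are built from $Q$ alone, which does not distinguish a hard
endpoint from a soft one. Conversely, the endpoints are the double poles of
eq.~(\ref{W0zz}). This proves i), including the conjecture of \cite{A97}.

\subsection{The basis}

The space $\cL$ is found by expanding eq.~(\ref{key}) around the endpoints.
Write $B(z,w)=\sum_{k\ge0}B_{e,k}(w)(z-e)^k$. Since $Q$ has a simple zero at
$e$, eq.~(\ref{B}) gives
\begin{equation}
B_{e,k}(w)=\frac{(k+\frac12)\,Q'(e)}{(w-e)^{k+1}}
+\mbox{lower poles at $e$}+\mbox{a polynomial in $w$}\ . \label{Bek}
\end{equation}
With the abbreviation $\dot X=R(w)D_wX$, eqs.~(\ref{var}) and (\ref{key})
combine to
\begin{equation}
B(z,w)=\Pi(z)\Big(\frac{M(z)}2\sum_i\frac{\dot a_i}{z-a_i}-\dot M(z)\Big)\ .
\label{gen}
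\end{equation}
The $k$-th Taylor coefficient of $\dot M(z)$ at $e$ is
$\dot M_{e,k}-(k+1)M_{e,k+1}\,\dot e$, where $\dot e=0$ at the hard endpoint.
Every $B_{e,k}$ is therefore a linear combination of the $\dot a_i$ and
$\dot M_{e,l}$. Conversely, setting $z=a_i$ in eq.~(\ref{gen}) and then solving
for $\dot M(z)$ gives
\begin{align}
\dot a_i&=\frac{2B_{a_i,0}(w)}{\Pi'(a_i)\,M_{a_i,0}}\ , \label{da}\\
\dot M_{e,k}&=(k+1)M_{e,k+1}\,\dot e+[(z-e)^k]
\Big(\frac{M(z)}2\sum_i\frac{\dot a_i}{z-a_i}-\frac{B(z,w)}{\Pi(z)}\Big)\ ,
\label{dM}
\end{align}
where $[(z-e)^k]$ extracts a Laurent coefficient at $e$. Consequently $R\cL$ is
exactly the span of the $B_{e,k}$. By eq.~(\ref{Bek}), a triangular change of
basis at each endpoint turns these into functions
\begin{equation}
b_{e,k}(z)=\frac1{(z-e)^k}+\mbox{a polynomial in $z$}\ ,\qquad k\ge1\ ,
\label{basis}
\end{equation}
whose coefficients depend on the endpoints only. Thus \emph{$R\cL$ contains
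exactly one function with any prescribed principal parts at the endpoints.}
If $f$ is meromorphic near the endpoints, the element of $R\cL$ with the same
principal parts as $f$ is
\begin{equation}
\cP[f]=\sum_e\sum_{k\ge1}\Big([(z-e)^{-k}]f\Big)\,b_{e,k}\ .
\end{equation}

\subsection{Solving the loop equation}

Adding a loop amounts to
\begin{equation}
G_g(z_1,\ldots,z_n,w)=\dot G_g(z_1,\ldots,z_n)
+\frac12\,G_g(z_1,\ldots,z_n)\sum_{i,j}\frac{\dot a_i}{z_j-a_i}\ .
\label{ins}
\end{equation}
By eqs.~(\ref{da}), (\ref{dM}) and the chain rule, this operation takes
universal expressions to universal expressions.

Suppose that $G_1,\ldots,G_{g-1}$ have been determined and are universal
expressions. Then so is $T_g$, by eq.~(\ref{ins}) for $g\ge2$ and by
eq.~(\ref{W0zz}) for $g=1$. In particular $T_g$ is rational with poles at the
endpoints only, and the same is true of any candidate $G_g\in R\cL$. Since
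$M(e)\ne0$, condition (\ref{loopg}) says precisely that $G_g$ and $T_g/M$ have
the same principal part at every endpoint. Its one and only solution in $R\cL$
is
\begin{equation}
G_g=\cP\Big[\frac{T_g}{M}\Big]\ . \label{sol}
\end{equation}
This is again a universal expression, because the Taylor coefficients of $1/M$
at $e$ are polynomials in the $M_{e,k}$ and $1/M_{e,0}$.

It remains to check (\ref{asym}). By eq.~(\ref{decay}) the function
$W_g\in\cL$ is $O(z^{-2})$ for all potentials near $V$. The Laurent series of
$D_wW_g(z)$ at infinity therefore starts at $z^{-2}$ in $z$, and by
eq.~(\ref{decay}) again at $w^{-2}$ in $w$. The same argument applies to
$W_0-1/z$. This proves ii).

\subsection{Counting the moments}

Fix an endpoint $e$, and let $\eps=1$ if it is soft and $\eps=0$ if it is hard.
Give weight $1$ to each factor $1/(z_j-e)$, weight $k$ to $M_{e,k}$, and weight
$0$ to all other factors. A universal expression has \emph{type} $(d,m)$ if its
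monomials have weight at most $d$ and it contains $M_{e,k}$ only for $k<m$. The
two operations used above act on types as follows.

\begin{itemize}
\item[a)] {\it Adding a loop takes type $(d,m)$ to type
$(d+1+\eps,\,m+\eps)$.}

By eq.~(\ref{da}), $\dot a_i$ has type $(1,1)$ if $a_i=e$ and type $(0,0)$
otherwise. Differentiating a coefficient produces factors $\dot a_i$.
Differentiating a pole produces a factor $\dot a_i/(z_j-a_i)$, as does the last
term of eq.~(\ref{ins}). By eqs.~(\ref{Bek}) and (\ref{dM}), $\dot M_{e,k}$ has
type $(k+1+\eps,\,k+1+\eps)$, since $\Pi$ vanishes to order $\eps$ at $e$. The
derivative of a moment at another endpoint contributes to the type only through
one factor $\dot a_i$. The claim follows from the product rule.

\item[b)] {\it If $T$ has type $(d,d)$, then so has $\cP[T/M]$.}

Take a monomial of $T$ with $j\le d$ factors $1/(z-e)$. In its contribution at
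$e$ these are replaced by $b_{e,k}$, with $1\le k\le j$, times a Taylor
coefficient of $1/M$ of order $l\le j-k$. That coefficient has type $(l,l+1)$.
Hence the weight does not grow, and $l+1\le d$. In the contributions at the
other endpoints no pole or moment at $e$ is created.
\end{itemize}

Put $d_g=(1+2\eps)g-\eps$, which is $3g-1$ at a soft endpoint and $g$ at the
hard one. The factor $1/\Pi$ in eq.~(\ref{Tg}) has weight $\eps$. By
eq.~(\ref{W0zz}), $G_0(z,z)=Q(z)W_0(z,z)$ has type $(1,0)$, so that $T_1$ has
type $(d_1,0)$. For $g\ge2$ one has
\begin{equation}
\eps+d_{g'}+d_{g-g'}=d_g\ ,\qquad \eps+(d_{g-1}+1+\eps)=d_g\ .
\end{equation}
By a), b) and induction, $T_g$ and $G_g$ have type $(d_g,d_g)$ for all $g\ge1$.
After $n-1$ further loops have been added, at most $d_g+(n-1)\eps$ moments at
$e$ occur. This is iii) for $g\ge1$.

In genus zero one starts from
\begin{equation}
G_0(z_1,z_2,w)=\sum_i\dot a_i\,R(z_1)R(z_2)\,
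\frac{\partial W_0(z_1,z_2)}{\partial a_i}\ . \label{three}
\end{equation}
By eq.~(\ref{W0zw}), the factor multiplying $\dot a_i$ is a polynomial in
$z_1,z_2$ divided by $(z_1-a_i)(z_2-a_i)(z_1-z_2)^2$. It is regular at
$z_1=z_2$ by eq.~(\ref{reg}), so the last factor cancels. Hence
eq.~(\ref{three}) is a universal expression with at most $\eps$ moments at $e$.
By a) the planar $n$-loop correlator has at most $(n-2)\eps$. The proof of the
theorem is complete. \hfill$\Box$

\subsection{Explicit results}

Let $A_{e,g}^{(k)}$ be the coefficient of $(z-e)^{-k}$ in the partial fraction
decomposition of $T_g$, and write $d_g(e)$ for the value of $d_g$ at $e$. Then
eq.~(\ref{sol}) takes the form in which the solution is stated in \cite{A97},
\begin{equation}
W_g=\sum_e\sum_{k=1}^{d_g(e)}A_{e,g}^{(k)}\,\chi_e^{(k)}\ ,\qquad
\chi_e^{(k)}=\frac1R\,\cP\Big[\frac1{(z-e)^kM}\Big]\ .
\end{equation}
Here $\chi_e^{(k)}$ is the unique element of $\cL$ that solves (\ref{loopg})
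with the source $(z-e)^{-k}$. For odd $s$ the functions $p\,\chi_e^{(k)}(p^2)$
are thus the $\chi_i^{(k)}(p)$ and $\psi^{(k)}(p)$ of that paper.

For genus one, the principal part of eq.~(\ref{W0zz}) at $e$ is
\begin{equation}
\frac1{16(z-e)^2}+\frac{c_e}{z-e}\ ,\qquad
c_e=\frac{8P(e,e)-Q''(e)}{16\,Q'(e)}\ .
\end{equation}
Since $T_1=h(z)W_0(z,z)$, the result for any number of arcs is
\begin{equation}
W_1=\frac1R\sum_e\frac1{M_{e,0}}\left[\frac{h(e)}{16}
\Big(b_{e,2}-\frac{M_{e,1}}{M_{e,0}}\,b_{e,1}\Big)
+\Big(\frac{h'(e)}{16}+h(e)\,c_e\Big)b_{e,1}\right]\ . \label{W1}
\end{equation}

As an example take the complex model with $V'(z)=1-3t+tz$ and small $t\ge0$.
Eqs.~(\ref{W0}) and (\ref{bc}) hold with $\sigma=[0,4]$ and $M(z)=1+t(z-1)$.
One finds $P=0$ and $b_{e,k}=(z-e)^{-k}$. At $t=0$ eq.~(\ref{W1}) gives
\begin{equation}
W_1(z)=z^{-3/2}(z-4)^{-5/2}=z^{-4}+10z^{-5}+\ldots\ ,
\end{equation}
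in agreement with the Gaussian values $5+N^{-2}$ and $14+10N^{-2}$ of
$\frac1N\langle{\rm Tr}(\phi^\dagger\phi)^k\rangle$ for $k=3,4$. By
eqs.~(\ref{da}) and (\ref{three}), the planar three-loop correlator is a fixed
non-zero function divided by $M(4)=1+3t$. It changes with $t$ although the
support does not, so the moments cannot be omitted from iii) in genus zero.

\section{The two-cut solution $s=3$}\label{two}

For two arcs the construction reproduces the elliptic formula of \cite{A97} in
a few lines. Split $Q=Q_1Q_2$ with $Q_1(z)=z(z-a_1)$ and
$Q_2(z)=(z-a_2)(z-a_3)$. The choice $P=\frac12(Q_1(z)+Q_2(z))+c$ with a
constant $c$ turns eq.~(\ref{B}) into
\begin{equation}
B(z,w)=\frac{Q_1(z)Q_2(w)+Q_1(w)Q_2(z)}{2(z-w)^2}+c\ ,
\end{equation}
as one sees by expanding the numerator around $w=z$. This is bounded at large
$z$, as eq.~(\ref{P}) demands. Since $P$ does not depend on $w$, the gap
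condition may be imposed on $B/R$ at $w=0$. On the gap $[a_3,a_2]$ substitute
\begin{equation}
{\rm sn}^2v=\frac{a_2(z-a_3)}{(a_2-a_3)z}\ ,\qquad
k^2=\frac{a_1(a_2-a_3)}{a_2(a_1-a_3)}\ ,\qquad
{\rm dn}^2v=\frac{a_3(a_1-z)}{(a_1-a_3)z}\ .
\end{equation}
Then $dz/R$ is a constant multiple of $dv$, and
$B(z,0)=c-\frac12a_2(a_1-a_3)\,{\rm dn}^2v$. The mean of ${\rm dn}^2v$ over
$0\le v\le K(k)$ is the ratio $E(k)/K(k)$ of complete elliptic integrals. This
fixes $c$, and
\begin{equation}
W_0(z,w)=\frac{Q_1(z)Q_2(w)+Q_1(w)Q_2(z)}{4(z-w)^2R(z)R(w)}
+\frac{a_2(a_1-a_3)}{4R(z)R(w)}\,\frac{E(k)}{K(k)}-\frac1{2(z-w)^2}\ .
\end{equation}
With $z=p^2$, $w=q^2$ and an overall factor $pq$ this is the two-loop
correlator in section 5 of \cite{A97}.

\section{Conclusions}

For non-critical endpoints, the universality of the formal genus expansion of
\cite{A97} has been reduced to two facts. The response of $y$ to a loop
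insertion is fixed by the support. The Taylor coefficients of this response are
the admissible building blocks, and they realize every principal part exactly
once. The potential then enters only through the division by $M$ at the
endpoints and through the motion of endpoints and moments. A hard endpoint
differs from a soft one by the value of $\eps$, which accounts for the two
counts $g$ and $3g-1$.

At a critical point some $M(e)$ vanishes or two endpoints collide, and the
assumptions of the theorem fail. The double-scaling limits of the two-arc
solution, which are studied in \cite{A97} along with its free energy and string
susceptibility, have not been reconsidered here.

\appendix
\section{Smooth dependence of the endpoints}

Let $V$ and $a_1,\ldots,a_s$ vary independently near the given solution, and
define $M$, $y$ and $W_0$ by eq.~(\ref{W0}). Cauchy's formula gives
\begin{equation}
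W_0(z)=\frac{R(z)}{2h(z)}\cI\,\frac{h(\zeta)V'(\zeta)}{(z-\zeta)R(\zeta)}\ .
\end{equation}
Hence $W_0$ is holomorphic off $\sigma$ and $O(z^{r-1-\deg h})$ at infinity.
The first condition in (\ref{bc}) consists of $r+1-\deg h$ equations for its
Laurent coefficients, and the second of $r-1$ equations. Together these are $s$
real equations, smooth in $V$ and in the $s$ soft endpoints.

Let $(\delta a_i)$ lie in the kernel of their Jacobian with respect to the
endpoints, with $\delta V=0$. Then $u=\delta W_0=-\frac12\delta y$ is
$O(z^{-2})$ and has vanishing gap integrals. By eq.~(\ref{var}), $Ru$ is
holomorphic across $\sigma$. The lemma of section \ref{twoloop} gives
$\delta y=0$. Setting $z=a_i$ in eq.~(\ref{var}) yields
$\Pi'(a_i)M(a_i)\,\delta a_i=0$, so that all $\delta a_i$ vanish.

The Jacobian is therefore invertible. By the implicit function theorem,
eqs.~(\ref{bc}) have a unique nearby solution for every potential close to $V$,
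and it depends smoothly on the potential. The moments are integrals over a
fixed contour by eq.~(\ref{W0}). They are thus smooth as well, and the solution
stays non-critical.

\end{document}
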